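# Adversarially Robust Learning Is NP-Hard, Even Improperly and Even for One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate risk bounds show that a function with nearly optimal adversarial surrogate risk is a nearly optimal robust classifier. They leave open whether an efficient algorithm can find such a function. We prove that none can unless NP = RP. This holds even for a class of one-hidden-layer ReLU networks that a linear program learns from $O(\log d)$ samples when there is no adversary. The learner may output any efficiently computable predictor, and it is given two networks of which one is perfectly robust. It may shrink the $\ell_p$ attack radius by any constant factor, and it only has to do slightly better than a constant predictor. Under the exponential time hypothesis the task takes time $2^{d^{1-o(1)}}$. For networks of unrestricted depth, it remains NP-hard when the radius shrinks by a factor $d^{\max(1/2,1/p)-\delta}$, and this exponent is optimal.

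## 1 Introduction

Surrogate losses are used because they can be minimized. In standard classification, a surrogate risk bound combined with convex optimization gives an efficient learning algorithm (Bartlett et al., 2006). For robust classification, the first of these two ingredients is now available. Frank and Niles-Weed (2023) characterized the adversarially consistent losses, and Frank (2025) bounded the excess adversarial classification risk by the excess adversarial surrogate risk.

This paper concerns the second ingredient. An adversarial surrogate risk contains a supremum over a ball, which is NP-hard to evaluate for neural networks (Katz et al., 2017). That fact does not make learning hard. A learner can avoid the supremum by switching to another surrogate, training a larger model, or post-processing its predictions. It also never has to prove that its output is robust. A lower bound that covers all of these options must apply to *improper* learners, which may output any efficiently computable predictor.

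Earlier NP-hardness results for robust learning restrict the form of the predictor (Awasthi et al., 2019). Earlier results for improper learners rely on cryptographic or average-case assumptions, or on a restricted query model (Bubeck et al., 2019; Degwekar et al., 2019; Gourdeau et al., 2019). In standard learning there are formal barriers to replacing such assumptions by NP-hardness (Applebaum et al., 2008). We show that robust learning escapes these barriers.

**Our Contributions:**

- We prove that improper robust learning of one-hidden-layer networks is NP-hard, even when the learner may shrink the radius by any constant factor. Under $\ell_\infty$ attacks the same holds for polynomials of constant degree (Theorem 2).
- We deduce that no efficiently minimizable surrogate has a non-vacuous adversarial risk bound relative to these networks (Corollary 1).
- For general networks, we determine the exponent of the radius loss at which the hardness ends (Theorem 3).

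To our knowledge, Theorem 2 is the first NP-hardness result for robust learning in which the predictor and the sample size are limited only by polynomial time. Section 7 discusses earlier work and the sources of our techniques.

## 2 Background and Preliminaries

### 2.1 Adversarial Risks

Fix a rational $p\ge1$, or $p=\infty$. For a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$ and a loss $\phi:\mathbb R\to[0,\infty)$, the adversarial surrogate risk is
$$R_\phi^\epsilon(f)=\mathbb E_{(x,y)\sim\mathcal D}\sup_{\|x'-x\|_p\le\epsilon}\phi(yf(x')).$$
The adversarial classification risk $R^\epsilon$ is the special case in which $f$ is $\pm1$-valued and $\phi(t)=\mathbf 1_{t\le0}$. A real-valued function is first replaced by its sign.

**Assumption 1.** For each fixed integer $K$, the function $\min(\phi,K)$ can be evaluated at rational points to accuracy $\tau$ in time polynomial in $1/\tau$ and the input length.

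If the two labels are equally likely, the infimum of the risk over constant predictors is
$$C_\phi^*(1/2)=\inf_t\tfrac12\big(\phi(t)+\phi(-t)\big).$$
This equals $1/2$ for the classification risk and $\phi(0)$ for a convex loss.

We write $W_\infty(\mu,\mu')\le\epsilon$ if some coupling of $\mu$ and $\mu'$ moves no point by more than $\epsilon$. In that case an adversary can turn samples of $\mu$ into samples of $\mu'$.

### 2.2 Surrogate Risk Bounds

Let $\phi$ be consistent, continuous and non-increasing, with $\phi(t)\to0$ as $t\to\infty$. Frank (2025, Theorem 9) proves a linear surrogate risk bound when the optimal attack satisfies Massart's noise condition. The most favorable case is that of zero optimal adversarial risk. If some $g$ satisfies $yg\ge1$ on the $\epsilon$-ball around every example, then both optimal risks vanish and the bound reads
$$R^\epsilon(f)\le R_\phi^\epsilon(f)/\phi(0).\tag{1}$$
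All our lower bounds hold in this case.

### 2.3 Robust Learners

An *instance* consists of a rational radius $\epsilon>0$, a circuit that samples $\mathcal D$ from fair coins, and two *candidates* $f_0,f_1:\mathbb R^d\to\mathbb R$. We denote its bit length by $s$. The instance is *valid with ratio $c$* if, for some $i\in\{0,1\}$,
$$yf_i(x')\ge1\qquad\text{whenever }(x,y)\in\operatorname{supp}\mathcal D\text{ and }\|x'-x\|_p\le c\epsilon .$$

**Definition 1.** A *learner with ratio $c$ and cost $T$* is a randomized algorithm that runs in time $T$ and outputs a program $h$. The program runs in time $T$ times a polynomial in the length of its input. On every instance that is valid with ratio $c$, with probability at least $2/3$,
$$R_\phi^\epsilon(h)\le C_\phi^*(1/2)-1/T .$$

The predictor $h$ may be randomized, in which case its loss is averaged over its coins before the supremum is taken. Only rational attacks are counted. Both conventions favor the learner.

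A robust PAC learner for any class containing $f_0$ and $f_1$ gives a learner in this sense. It simply draws samples and ignores the candidates.

### 2.4 Projection Games

A *projection game* consists of vertex sets $U,V$, alphabets $\Sigma,\Sigma'$, and a distribution on constraints $(u,v,\rho)$. Here $u\in U$, $v\in V$, and $\rho:\Sigma\to\Sigma'$ is a possibly partial map. A labeling $\sigma$ of the vertices satisfies the constraint if $\rho(\sigma(u))=\sigma(v)$. The *value* of the game is the largest probability with which a labeling satisfies a random constraint.

**Theorem 1** (Moshkovitz and Raz, 2010). *For every $\delta_0>0$ there are finite alphabets and a polynomial-time reduction with the following property. It maps a 3CNF formula of size $n$ to a projection game with $n^{1+o(1)}$ equally likely constraints. The value is $1$ if the formula is satisfiable and at most $\delta_0$ otherwise.*

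We may assume that the vertex $u$ of a random constraint is uniform on $U$, with $|U|=n^{1+o(1)}$. To arrange this, split each $u$ into as many copies as it has constraints, and let each constraint use a random copy. This does not change the value.

The *randomized exponential time hypothesis* implies that 3CNF formulas with $n$ clauses cannot be decided in randomized time $2^{o(n)}$ (Impagliazzo et al., 2001).

## 3 Main Results

For an integer $k$, let $\mathcal H_k$ be the class of networks
$$f(x)=\sum_j a_j\operatorname{ReLU}(\langle w_j,x\rangle+b_j),\qquad (w_j,b_j)\in\mathbb Z^{d+1},\quad\|(w_j,b_j)\|_1\le k,\quad\sum_j|a_j|\le k .$$
This class is an $\ell_1$ ball over at most $(2d+3)^k$ fixed features. For fixed $k$ it is easy to learn without an adversary. Suppose the data lie in $[-k,k]^d$ and some member of $\mathcal H_k$ has margin $1$. Minimizing the empirical hinge loss is then a linear program of polynomial size. By the usual Rademacher bound for $\ell_1$ balls, it reaches error $\tau$ with $O(\tau^{-2}\log d)$ samples.

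**Theorem 2.** *For every $p$ and every constant $c\ge1$ there is an integer $k$ with the following property. Let $\phi$ satisfy Assumption 1. Consider only instances with $f_0,f_1\in\mathcal H_k$, equally likely labels, and data in $\{-k,\dots,k\}^d$.*

1. *If there is a learner with ratio $c$ and cost $s^{O(1)}$, then NP = RP.*
2. *If there is a learner with ratio $c$ and cost $2^{d^{1-\alpha}}s^{O(1)}$ for some $\alpha>0$, then the randomized exponential time hypothesis is false.*

*For $p=\infty$ one may fix $\epsilon=1$, and both statements also hold with $\mathcal H_k$ replaced by the polynomials of degree at most $k$.*

The exponent in the second statement is optimal. On a valid instance the two classes are more than $2\epsilon$ apart, so the nearest neighbor rule is robust at every point it has seen. After $2^{O(d)}$ samples it has seen nearly all of the mass.

The hardness is not caused by non-convexity or by a lack of data. The adversarial hinge risk is convex on $\mathcal H_k$ with minimum zero, and the learner knows the distribution. Nor is an adaptive adversary needed. The proof uses a single affine map as the attack, and this map does not depend on $h$.

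Theorem 2 says that the right-hand side of (1) cannot be made small efficiently. Changing the surrogate does not help.

**Corollary 1.** *Let $p,c,k$ be as in Theorem 2. Let $R_L$ be any surrogate risk on any model class $\mathcal H$. Assume that it can be minimized over $\mathcal H$ to accuracy $\tau$, with probability $2/3$, in time polynomial in $s$ and $1/\tau$. Let $f\mapsto\hat f$ be any polynomial-time rule that turns a model into a polynomial-time classifier. Suppose that*
$$R^\epsilon(\hat f)-\inf_{g\in\mathcal H_k}R^{c\epsilon}(g)\le\Phi_d\Big(R_L(f)-\inf_{\mathcal H}R_L\Big)$$
*for all $\mathcal D$, $\epsilon$ and $f\in\mathcal H$, where $\Phi_d$ is non-decreasing and $\Phi_d(d^{-a})\le1/3$ for some constant $a$. Then NP = RP.*

*Proof.* Minimize $R_L$ to accuracy $d^{-a}$ and output $\hat f$. On a valid instance the infimum on the left is zero, so $R^\epsilon(\hat f)\le1/3$. Apply Theorem 2 to the classification risk. ∎

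Since no constant ratio suffices, it is natural to ask which ratio does. Put $\kappa=\max(1/2,1/p)$.

**Theorem 3.** *Consider instances whose candidates are ReLU networks of any depth.*

1. *Let $0<\delta<1/2$ and let $\phi$ satisfy Assumption 1. If there is a learner with ratio $d^{\kappa-\delta}$ and cost $s^{O(1)}$, then NP = RP.*
2. *There is a learner with ratio $O(d^\kappa\sqrt{\log d})$ and cost $s^{O(1)}$ that achieves $R^\epsilon(h)\le1/3$.*

The second statement is a standard use of Gaussian noise (Lécuyer et al., 2019; Cohen et al., 2019). We include it to show that the first is sharp.

### Examples

**Example 1** (Logistic loss). Here $C_\phi^*(1/2)=\ln2$, which is the risk of the zero function, while the optimal risk on a valid instance is $0$. Unless NP = RP, no polynomial-time choice of architecture, optimizer and training attack always reaches risk $\ln2-0.001$.

**Example 2** (Polynomial classifiers on pixels). Take $p=\infty$ and rescale the data to $[0,1]^d$. The attack radius becomes $1/(2k)$, which does not depend on $d$. Halfspaces can be learned robustly in polynomial time (Montasser et al., 2020). Polynomials of degree $k$ are halfspaces in an explicit feature space of polynomial dimension, yet learning them robustly is NP-hard.

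## 4 Reduction to Robust and Fragile Features

Each hard distribution encodes its label twice. The adversary can flip one encoding but not the other, and deciding which is which is NP-hard. A robust predictor reveals the answer when it is shown an input on which the two encodings disagree.

A *feature* is a triple $(\mu_+,\mu_-,F)$. It consists of two distributions on integer vectors, given by sampling circuits, and a real function $F$. The feature is *fragile at radius $\epsilon$* if $W_\infty(\mu_+,\mu_-)\le\epsilon$. It is *robust at radius $r$* if, for both labels $y$, we have $yF\ge1$ within distance $r$ of $\operatorname{supp}\mu_y$.

Two features $(\mu^i_+,\mu^i_-,F_i)$, $i=0,1$, and a radius $\epsilon$ define an instance:
$$y\text{ uniform},\qquad x=(x^0,x^1)\sim\mu^0_y\otimes\mu^1_y,\qquad f_i(x)=F_i(x^i).\tag{2}$$

**Lemma 1.** *Suppose a polynomial-time reduction takes two 3CNF formulas $\psi_0,\psi_1$ of size at most $n$ and does one of the following.*

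- *It correctly declares one of the formulas unsatisfiable.*
- *It outputs $\epsilon$ and two features. Feature $i$ is fragile at radius $\epsilon$ if $\psi_i$ is satisfiable, and robust at radius $c\epsilon$ otherwise.*

*If a learner with ratio $c$ has cost at most $T$ on the resulting instances (2), then 3SAT has a randomized algorithm with one-sided error and running time $(nT)^{O(1)}$.*

*Proof.* We first find the satisfiable formula when exactly one of the two is satisfiable. This is immediate if the reduction makes a declaration. Otherwise, let $\psi_i$ be the unsatisfiable formula. The instance (2) is valid because of $f_i$. Run the learner to obtain $h$.

Fix an integer $K\ge2\phi(0)$ and put $\bar\phi=\min(\phi,K)$. Then $\bar\phi(t)+\bar\phi(-t)\ge2C_\phi^*(1/2)$ for all $t$. Draw a uniform sign $a$ and a point $z\sim\mu^0_a\otimes\mu^1_{-a}$, and define
$$\Theta_0=\mathbb E\,\bar\phi(ah(z)),\qquad\Theta_1=\mathbb E\,\bar\phi(-ah(z)).$$
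Thus $\Theta_0+\Theta_1\ge2C_\phi^*(1/2)$.

Feature $1-i$ is fragile. The adversary can therefore change the law of $x^{1-i}$ from $\mu_y^{1-i}$ to $\mu_{-y}^{1-i}$ while leaving $x^i$ alone. The attacked point and its true label have the law of $(z,a)$ if $i=0$, and the law of $(z,-a)$ if $i=1$. In both cases $\Theta_i\le R_\phi^\epsilon(h)$. Whenever the learner succeeds, it follows that
$$\Theta_{1-i}-\Theta_i\ge2/T .$$
We can sample $(z,a)$ without knowing $i$. So $O(T^2)$ evaluations of $h$ identify the larger of $\Theta_0,\Theta_1$ with probability $0.9$. One trial thus finds the satisfiable formula with probability at least $0.6$. A majority of $O(\log n)$ trials reduces the error to $1/(10n)$.

Now take any formula $\psi$. Apply this procedure to the two formulas obtained by fixing its first variable, keep the selected one, and continue with the next variable. Stop any computation that exceeds its time bound and answer arbitrarily. If both formulas are satisfiable, either choice preserves satisfiability. There are at most $3n$ variables, so a satisfiable $\psi$ yields a satisfying assignment with probability at least $2/3$. Accept only if the final assignment satisfies $\psi$. ∎

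The next lemma lets us treat all values of $p$ together.

**Lemma 2.** *For every $N$ one can construct an integer $m\in[N,2N]$ and matrices $A\in\{0,\pm1\}^{m\times N}$ and $B\in\frac1m\mathbb Z^{N\times m}$ with $BA=I$. All columns of $A$ have the same $\ell_p$ norm $\omega\ge1$, and*
$$\|Bz\|_{\min(p,2)}\le\|z\|_p/\omega\qquad\text{for all }z\in\mathbb R^m .$$

*Proof.* For $p\le2$ take $A=B=I$. For $p>2$ let $m$ be a power of two, let $A$ consist of $N$ columns of the $m\times m$ Hadamard matrix, and put $B=A^\top/m$. Then $\omega=m^{1/p}$ and $\|Bz\|_2\le m^{-1/2}\|z\|_2\le m^{-1/p}\|z\|_p$. ∎

## 5 Proof of Theorem 2

Fix the constants
$$r=4c,\qquad\beta=e^{-180r^2},\qquad t_1=48r/\beta,\qquad\delta_0=\beta/(19200\,t_1^4).$$
We use the projection games of Theorem 1 with this $\delta_0$.

### 5.1 An Average of Cosines

Given a game, draw a random vector $\xi\in\mathbb Z^{U\times\Sigma}$ as follows.

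1. Draw $v$ from its marginal. Conditionally on $v$, draw three independent constraints $(u_j,v,\rho_j)$, $j=1,2,3$.
2. Draw a uniform map $\chi:\Sigma'\to\{1,2,3\}$ and independent uniform signs $s_{j,a}$.
3. Writing $\mathbf 1_{u,a}$ for the standard basis vectors, set
$$\xi=\sum_{j=1}^3\ \sum_{a:\ \chi(\rho_j(a))=j}s_{j,a}\mathbf 1_{u_j,a}.$$

The alphabets have constant size, so the law of $\xi$ can be listed in polynomial time. Also $\|\xi\|_1\le3|\Sigma|$. For $y=\pm1$, define
$$X_y=\big\{b\in\{0,1\}^{U\times\Sigma}:(-1)^{\langle\xi,b\rangle}=y\text{ for every possible }\xi\big\}.$$
Over $\mathbb F_2$, the set $X_+$ is a subspace, and $X_-$ is either empty or a coset of $X_+$.

**Lemma 3.** *If the game has value $1$, then $X_-$ contains a vector with exactly one nonzero entry in each block $\{u\}\times\Sigma$.*

*Proof.* Let $\sigma$ satisfy every constraint and put $w=\sum_u\mathbf 1_{u,\sigma(u)}$. All three labels $\rho_j(\sigma(u_j))$ equal $\sigma(v)$. Hence only the index $j=\chi(\sigma(v))$ contributes to $\langle\xi,w\rangle$, and $\langle\xi,w\rangle=\pm1$. ∎

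The following lemma is the main estimate. In a game of small value, no perturbation of moderate size can reverse the average of the parities $(-1)^{\langle\xi,b\rangle}$. We write $e_u\in\mathbb R^\Sigma$ for the block of $e$ at $u$.

**Lemma 4.** *Suppose the game has value at most $\delta_0$. If $e\in\mathbb R^{U\times\Sigma}$ satisfies $\frac1{|U|}\sum_u\|e_u\|_2\le r$, then*
$$\mathbb E\cos(\pi\langle\xi,e\rangle)\ge\beta/4 .$$

*Proof.* Condition on the three constraints. For $l\in\Sigma'$, put
$$\theta_{j,l}=\prod_{a\in\rho_j^{-1}(l)}\cos(\pi e_{u_j,a}),\qquad q_{j,l}=\sum_{a\in\rho_j^{-1}(l)}e_{u_j,a}^2,\qquad\Delta=\sum_{j=1}^3\|e_{u_j}\|_2 .$$
Averaging over the signs turns the cosine into $\prod_l\theta_{\chi(l),l}$. Averaging over $\chi$ then gives
$$\Pi=\prod_{l\in\Sigma'}M_l,\qquad M_l=\tfrac13(\theta_{1,l}+\theta_{2,l}+\theta_{3,l}).$$
For numbers $c_i\in[-1,1]$ we have $1-\prod_ic_i\le\sum_i(1-c_i)$. Together with $1-\cos\pi t\le5t^2$, this yields
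$$\theta_{j,l}\ge1-5q_{j,l}.\tag{3}$$
Say that a *collision* occurs if, for some $l$, at least two of $q_{1,l},q_{2,l},q_{3,l}$ exceed $1/20$.

**Without a collision, $\Pi$ is positive.** For each $l$, two of the numbers $\theta_{j,l}$ are at least $3/4$ by (3), and the third is at least $-1$. Hence $M_l\ge1/6$. By concavity, $\ln M\ge-3(1-M)$ on $[1/6,1]$. Applying (3) again,
$$\Pi\ge\exp\Big(-5\sum_{j,l}q_{j,l}\Big)\ge e^{-5\Delta^2}.$$
Each $u_j$ is uniform, so $\mathbb E\Delta\le3r$ and $\Pr(\Delta\le6r)\ge1/2$. Since $\Pi\ge-1$ always holds, we have $\Pi\ge\beta\mathbf 1_{\Delta\le6r}-2\cdot\mathbf 1_{\text{collision}}$. Therefore
$$\mathbb E\Pi\ge\beta/2-2\Pr(\text{collision}).\tag{4}$$

**Collisions are rare.** For each $u$, choose a distribution $\nu_u$ on $\Sigma$ such that $\nu_u(a)\ge e_{u,a}^2/t_1^2$ whenever $\|e_u\|_2\le t_1$. Label each $u$ by a sample from $\nu_u$. To label $v$, draw a constraint $(u',v,\rho')$ conditionally on $v$, draw a fresh $a'\sim\nu_{u'}$, and use $\rho'(a')$. If $\rho'(a')$ is undefined, use any label.

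This random labeling satisfies a random constraint with probability at most $\delta_0$. Hence
$$\delta_0\ge\mathbb E\sum_l\nu_{u_1}(\rho_1^{-1}(l))\,\nu_{u_2}(\rho_2^{-1}(l))\ge t_1^{-4}\,\mathbb E\Big[\mathbf 1_{\Delta\le t_1}\sum_lq_{1,l}q_{2,l}\Big].$$
A collision between indices $1$ and $2$ makes the last sum exceed $1/400$. The other two pairs of indices are symmetric. So
$$\Pr(\text{collision})\le\Pr(\Delta>t_1)+1200\,t_1^4\delta_0\le\beta/16+\beta/16 .$$
Substituting this into (4) proves the lemma. ∎

### 5.2 Constructing the Features

Given $\psi_0$ and $\psi_1$, build their games. Replace the smaller game by a disjoint union of copies of itself, so that both have $|U|\in[n_*/2,n_*]$, where $n_*$ is the larger size. This does not change the values.

Compute the sets $X_\pm$ by Gaussian elimination. If $X_-$ is empty for one of the games, then Lemma 3 allows us to declare its formula unsatisfiable.

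Otherwise, take $A,B,m,\omega$ from Lemma 2 with $N=|\Sigma|$, and let $A$ and $B$ act on each block separately. For each game, let $\mu_y$ be the law of $Ab$ with $b$ uniform on $X_y$. The entries of $Ab$ are integers of absolute value at most $|\Sigma|$. Set
$$\epsilon=\lceil\omega n_*^{1/p}\rceil\le2\omega n_*^{1/p}.$$
For $p=\infty$ this gives $\epsilon=1$.

**Fragility.** Suppose the formula is satisfiable, and let $w$ be the vector from Lemma 3. The map $b\mapsto b\oplus w$ exchanges $X_+$ and $X_-$. It changes each block of $Ab$ by plus or minus one column of $A$. It therefore moves $Ab$ by $\omega|U|^{1/p}\le\epsilon$.

**Robustness.** Suppose the formula is unsatisfiable. Let $b\in X_y$ and $x'=Ab+z$, with $\|z\|_p\le c\epsilon$. Then $Bx'=b+e$, where $e=Bz$. Lemma 2 and Hölder's inequality give
$$\frac1{|U|}\sum_u\|e_u\|_2\le\frac{\|z\|_p}{\omega|U|^{1/p}}\le4c=r .$$
The integer $\langle\xi,b\rangle$ satisfies $(-1)^{\langle\xi,b\rangle}=y$. Hence, by Lemma 4,
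$$y\,\mathbb E\cos(\pi\langle\xi,Bx'\rangle)=\mathbb E\cos(\pi\langle\xi,e\rangle)\ge\beta/4.\tag{5}$$

It remains to replace the cosine by ReLU units. Put $t_2=96|\Sigma|(1+r)/\beta$. Fix a continuous piecewise linear function $g:\mathbb R\to[-1,1]$ with finitely many rational knots and values, such that $|g(t)-\cos\pi t|\le\beta/16$ on $[-t_2,t_2]$. We have
$$|\langle\xi,Bx'\rangle|\le3|\Sigma|+|\Sigma|\Delta,$$
and the right-hand side has mean at most $3|\Sigma|(1+r)$. It therefore exceeds $t_2$ with probability at most $\beta/32$. Replacing the cosine by $g$ thus changes the left-hand side of (5) by at most $\beta/8$. Consequently
$$F(x')=\lceil8/\beta\rceil\;\mathbb E\,g(\langle\xi,Bx'\rangle)$$
satisfies $yF(x')\ge1$.

The function $g$ is a fixed rational combination of a constant and finitely many ReLUs. The vectors $mB^\top\xi$ are integral and have bounded $\ell_1$ norm. Clearing denominators shows that $F\in\mathcal H_k$ for some $k$ that depends only on $p$ and $c$.

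If $p=\infty$, then $\|e_u\|_2\le c$ for every $u$, so the argument of $g$ always lies in $[-t_2,t_2]$. In this case $g$ may instead be a rational polynomial that approximates $\cos\pi t$ within $\beta/16$ on this interval. Then $F$ is a polynomial of constant degree.

*Proof of Theorem 2.* The construction above is a reduction of the kind required by Lemma 1. For formulas of size $n$ it gives $s=n^{O(1)}$ and $d\le2mn_*\le n^{1+o(1)}$. A learner of polynomial cost therefore puts 3SAT in RP. A learner of cost $2^{d^{1-\alpha}}s^{O(1)}$ decides 3SAT in randomized time $2^{o(n)}$. ∎

## 6 Proof of Theorem 3

### 6.1 The Lower Bound

To reach a polynomial ratio, we replace the average of cosines by an algebraic decoder. Write $|e|$ for the Hamming weight of $e$.

**Proposition 1.** *Fix $\delta'>0$. There is a polynomial-time algorithm with the following behavior. Its input is a system of quadratic equations over $\mathbb F_2$ in a sufficiently large number $n$ of variables. Its output is a linear map $H$ on $\mathbb F_2^N$, a linear functional $\lambda$ on $\mathbb F_2^N$, and a Boolean circuit $\mathrm{Dec}$. Here $N\ge n$ depends only on $n$ and $\delta'$.*

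1. *If the system is solvable, then some $w\in\ker H$ has $\lambda(w)=1$ and $|w|\le N^{\delta'}$.*
2. *If it is unsolvable, then $\mathrm{Dec}(He)=\lambda(e)$ for every $e$ with $|e|\le N^{1-\delta'}$.*

See Appendix A for the proof. A gap of this size for the nearest codeword problem is due to Song (2026). We also need the decoder, so we give a self-contained construction.

*Proof of Theorem 3, part 1.* Take a positive rational $\delta'\le\delta/3$. Convert both formulas into quadratic systems, using one auxiliary variable per clause. Pad the systems to the same large number of variables, and apply Proposition 1 to each. If $\lambda$ vanishes on $\ker H$, declare the corresponding formula unsatisfiable.

Otherwise, take $A,B,\omega$ from Lemma 2. Let $\mu_y$ be the law of $Ab$, where $b$ is uniform on $\{b\in\ker H:(-1)^{\lambda(b)}=y\}$. Put $\epsilon=\lceil\omega N^{\delta'}\rceil$.

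If the system is solvable, the map $b\mapsto b\oplus w$ exchanges the two labels and moves $Ab$ by at most $\omega|w|\le\epsilon$. The feature is therefore fragile.

Suppose the system is unsolvable. The Boolean function
$$G(b')=(-1)^{\lambda(b')+\mathrm{Dec}(Hb')}$$
then equals $y$ within Hamming distance $N^{1-\delta'}$ of every $b$ with label $y$. Extend a circuit for $G$ to a ReLU network $[0,1]^N\to[-1,1]$, using $1-t$ for negation and $\operatorname{ReLU}(t+t'-1)$ for conjunction.

Choose $2N+1$ disjoint rational intervals in $[1/4,3/4]$. Let $\mathrm{ramp}_j$ equal $0$ to the left of the $j$th interval, equal $1$ to its right, and be linear on it. Applying the ramps coordinatewise, define
$$F(x')=\sum_{j=1}^{2N+1}G\big(\mathrm{ramp}_j(Bx')\big).$$

Let $\|x'-Ab\|_p\le\omega N^{(1-\delta')\kappa}/4$. By Lemma 2, at most $N^{1-\delta'}$ coordinates of $Bx'$ differ from those of $b$ by $1/4$ or more. Each coordinate lies in at most one of the intervals. So at least $N+1$ summands receive Boolean inputs, and each of these summands equals $y$. Hence $yF(x')\ge1$.

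The ratio of this radius to $\epsilon$ is at least $N^{\kappa-2\delta'}/8$. The instance (2) has dimension $d\le4N$, so the ratio exceeds $d^{\kappa-\delta}$ for large $N$. Lemma 1 completes the proof. ∎

### 6.2 The Upper Bound

*Proof of Theorem 3, part 2.* Let $Z\sim\mathcal N(0,\sigma^2I)$ with $\sigma=2\epsilon d^{\kappa-1/p}$. Let $[\cdot]$ denote rounding to the grid $(\epsilon/d)\mathbb Z^d$, and put $h_i(x)=\operatorname{sgn}f_i([x+Z])$.

If $\|u\|_p\le\epsilon$, then $\|u\|_2\le\sigma/2$. By Pinsker's inequality, the laws of $Z$ and $u+Z$ are within $1/4$ in total variation. Hence
$$R^\epsilon(h_i)\le R^0(h_i)+1/4 .$$

With probability at least $0.99$ we have $\|Z\|_\infty\le\sigma\sqrt{2\ln(200d)}$. In that event $\|[x+Z]-x\|_p\le c\epsilon$, where $c=1+2d^\kappa\sqrt{2\ln(200d)}$. So if the instance is valid with this ratio, one of the two predictors has $R^0(h_i)\le0.01$.

Estimate both risks $R^0(h_i)$ to within $0.01$ and output the better predictor. Its adversarial risk is at most $0.28$. Rounded Gaussians can be sampled in polynomial time to within $0.01$ in total variation, which raises this bound to at most $0.31$. ∎

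## 7 Related Works

**Adversarial Surrogate Risk Bounds:** Meunier et al. (2022), Frank and Niles-Weed (2023), and Frank (2025) study consistency and risk bounds over all measurable functions. Li and Telgarsky (2023) analyze the training of shallow networks with an ideal adversary that solves the inner maximization. Bao et al. (2020) rule out convex margin losses for linear models on grounds of calibration. The obstruction in Corollary 1 is computational, and it applies to surrogates of any form.

**Hardness of Robust Learning:** Katz et al. (2017) show that verifying a given network is NP-hard. Awasthi et al. (2019) give algorithms and lower bounds for learners that output a quadratic threshold function. Marro and Lombardi (2023) study robust training of a fixed architecture. Bubeck et al. (2019), Degwekar et al. (2019), and Gourdeau et al. (2019) treat improper learners under the assumptions mentioned in Section 1.

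Degwekar et al. use codewords as data and decoders as robust classifiers, and we follow them in this. The picture of two predictive features, only one of which is robust, is that of Ilyas et al. (2019). Yang et al. (2020) prove dimension-dependent limits for randomized smoothing. Our lower bounds concern arbitrary learners and require no certificate.

**NP-Hardness of Learning:** Applebaum et al. (2008) show that broad classes of NP-hardness reductions to improper PAC learning would have surprising consequences in complexity theory or cryptography. Hirahara (2022) obtains NP-hardness by bounding the size of the hypothesis, and Blanc et al. (2025) by bounding the number of samples. Lemma 1 uses a property special to robust learning: a robust predictor must be correct on a distribution that the reduction can sample but cannot label. The final step of that lemma is Selman's (1979) self-reduction for selective sets.

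**Projection Games and Codes:** The linear constraints in Section 5 follow the reductions of Arora et al. (1997), and the random map $\chi$ is a partition system as in Feige (1998). Aharonov and Regev (2005) use averages of cosines to measure distance from a lattice. Hair and Sahai (2026) use blockwise Hadamard matrices to handle $p>2$.

Appendix A builds on the use of power moments and linear recurrences in OpenAI's (2026) reduction to the closest vector problem. It also uses the correlated powers of Parvaresh and Vardy (2005), evaluation along curves over a subfield (Bhargava et al., 2022), and error locators as in Pellikaan (1992).

## 8 Conclusion

In standard classification, convex surrogates learn the networks in $\mathcal H_k$ efficiently. With an adversary, no efficient method always beats a constant predictor unless NP = RP, even though a linear surrogate risk bound applies. Efficient guarantees for adversarial training of such models therefore need assumptions beyond robust realizability.

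Our results are worst-case, the hard distributions are algebraic, and the constant $k$ is very large. It remains open to find the smallest polynomial degree at which improper robust learning is NP-hard, and to determine the optimal ratio for networks of bounded depth.

## Appendix A. Proof of Proposition 1

Notation in this appendix is local. Let $J$ range over the subsets of $[n]$ of size at most two. There are at most $n^2$ of them. Write the equations as $\sum_Jg_{t,J}b_J=0$, where $b_J=\prod_{i\in J}b_i$.

Fix a large constant $M$ and put $D=n^M$ and $L=D^M$. Let $q$ be the least power of two exceeding $3MDn$. Construct an extension $\mathbb K=\mathbb F_q(\theta)$ of degree $n$, which takes deterministic polynomial time (Shoup, 1990). The elements $\beta_i=\theta^{i-1}$, $i\in[n]$, are linearly independent over $\mathbb F_2$.

### A.1 Recurrent Sequences

Let the variable $Z$ act on sequences $(S_j)_{j\ge0}$ as the left shift. A sequence has *order at most $r$* if some monic polynomial of degree at most $r$ annihilates it.

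For a tuple of sequences $S=(S^J)_J$, let $\mathcal R(S)$ be the collection of the following residual sequences, indexed by $j\ge0$:
$$S^J_{2j}+(S^J_j)^2\qquad\text{for each }J,\tag{6}$$
$$S^J_{j+1}+\sum_i\beta_iS_j^{J\cup\{i\}}\qquad\text{for each }J\text{ with }|J|\le1,\tag{7}$$
$$\sum_Jg_{t,J}S^J_j\qquad\text{for each }t.\tag{8}$$
The map $\mathcal R$ is $\mathbb F_2$-linear. If $b$ solves the system and $\sigma=\sum_i\beta_ib_i$, then $S^J_j=b_J\sigma^j$ satisfies $\mathcal R(S)=0$. We use the convention $0^0=1$.

**Lemma 5.** *Suppose the system is unsolvable, and each $S^J$ is a sequence over $\mathbb K$ of order at most $r$. Then $S$ can be recovered from the first $2n^2r$ terms of its residuals, in time polynomial in $r$ and the size of the system.*

*Proof.* **Uniqueness.** We first show that $\mathcal R(S)=0$ implies $S=0$ for sequences of finite order over the algebraic closure $\overline{\mathbb K}$.

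Let $Q\ne0$ annihilate $S^J$. Then $\Lambda(Z^j)=S^J_j$ defines a linear functional on $\overline{\mathbb K}[Z]/(Q)$. The vanishing of (6) gives $\Lambda(P^2)=\Lambda(P)^2$ for all $P$. So $\Lambda$ vanishes on nilpotents and takes values in $\{0,1\}$ on idempotents. It follows that
$$S^J_j=\sum_\sigma c_J(\sigma)\sigma^j,\qquad c_J(\sigma)\in\mathbb F_2 .$$
Distinct geometric sequences are linearly independent. Hence, for each $\sigma$, (7) and (8) give
$$\sigma c_J=\sum_i\beta_ic_{J\cup\{i\}}\quad(|J|\le1),\qquad\sum_Jg_{t,J}c_J=0 .$$

If $c_\emptyset=1$, put $b_i=c_{\{i\}}$. Then $\sigma=\sum_i\beta_ib_i$, and independence of the $\beta_i$ gives $c_{\{i,l\}}=b_ib_l$. Thus $b$ solves the system, which is impossible. So $c_\emptyset=0$. The same relations now force all $c_{\{i\}}$, and then all $c_{\{i,l\}}$, to vanish.

**Recovery.** Let $Q^{(2)}$ denote $Q$ with its coefficients squared. If $Q$ annihilates $S^J$, then $Q^{(2)}$ annihilates the sequence $((S_j^J)^2)_j$. It also annihilates $(S^J_{2j})_j$, because $Q^{(2)}(Z^2)=Q(Z)^2$. Hence $Q^{(2)}$ annihilates (6), and every residual has order at most $n^2r$.

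The Berlekamp–Massey algorithm (Massey, 1969) therefore finds the minimal polynomial of each residual from the given terms. We can then compute as many further terms as we need. Let $W$ be the product of these minimal polynomials.

Over $\overline{\mathbb K}$, write $S=\sum_\sigma S_\sigma$, where $(Z-\sigma)^r$ annihilates $S_\sigma$. The residuals (7) and (8) of $S_\sigma$ are annihilated by $(Z-\sigma)^r$, and its residuals (6) by $(Z-\sigma^2)^r$. Squaring is injective, so within each residual the contributions of different $\sigma$ cannot cancel.

If $W(\sigma)W(\sigma^2)\ne0$, it follows that $\mathcal R(S_\sigma)=0$, and so $S_\sigma=0$. Therefore the known polynomial
$$G(Z)=\big(W(Z)W(Z^2)\big)^r$$
annihilates $S$.

The tuples over $\mathbb K$ that are annihilated by $G$ form an $\mathbb F_2$-space of polynomial dimension. The map $\mathcal R$ is injective on this space, and each residual there is determined by its first $\deg G$ terms. Gaussian elimination recovers $S$. ∎

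### A.2 Sparse Tables

A *table* is a function $e:\mathbb F_q^M\to\mathbb K$. For a polynomial $P$ over $\mathbb K$ in $M$ variables, put
$$\Lambda_e(P)=\sum_ze(z)P(z),\qquad P^*(Z)=P(Z,Z^D,\dots,Z^{D^{M-1}}).$$
For $0\le j<L$, let $m_j$ be the monomial whose exponents are the base-$D$ digits of $j$. Thus $m_j^*=Z^j$ and $\deg m_j<MD$. Put $S_j(e)=\Lambda_e(m_j)$.

Let $I_t$ be the space of polynomials $P$ of degree at most $tMD$ with $P^*=0$. The *syndrome* of $e$ is the restriction of $\Lambda_e$ to $I_3$. Since $M$ is constant, all these spaces have polynomial dimension.

**Lemma 6.**

1. *For each $\sigma\in\mathbb K$, some table $e$ with at most $q$ nonzero entries has zero syndrome and satisfies $S_j(e)=\sigma^j$ for all $j<L$.*
2. *Let $e$ have at most $\ell$ nonzero entries, where $2\ell<L$. From its syndrome one can compute, in polynomial time, a vector $\tilde S\in\mathbb K^L$ such that $S(e)-\tilde S$ extends to a sequence of order at most $2\ell$.*

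*Proof.* For the first statement, write $\sigma^{D^i}=\gamma_i(\theta)$ with $\gamma_i\in\mathbb F_q[X]$ of degree less than $n$. Let $\gamma=(\gamma_0,\dots,\gamma_{M-1})$. If $\deg P\le3MD$, then $P\circ\gamma$ has degree less than $q$. Lagrange interpolation gives coefficients $c_a\in\mathbb K$, independent of $P$, such that
$$P^*(\sigma)=P(\gamma(\theta))=\sum_{a\in\mathbb F_q}c_aP(\gamma(a)).$$
The table $e(z)=\sum_{a:\gamma(a)=z}c_a$ has the required properties.

For the second statement, find a nonzero $Q=\sum_{i\le\ell}Q_im_i$ such that $\Lambda_e(QP)=0$ for all $P\in I_2$. This is a linear system whose coefficients are known from the syndrome. It has a nonzero solution, because some nonzero $Q$ of this form vanishes on the support of $e$. Scale $Q$ so that $Q^*$ is monic, and let $a$ be the degree of $Q^*$.

Let $e'(z)=Q(z)e(z)$, so that $\Lambda_{e'}$ vanishes on $I_2$. For the analysis only, choose $Q'$ of the same form that vanishes on the support of $e$, with $Q'^*$ monic of degree $a'\le\ell$. For $j<L-a'$, the polynomial $Q'm_j-\sum_{i\le a'}Q_i'm_{i+j}$ lies in $I_2$. Hence
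$$\sum_{i\le a'}Q_i'S_{i+j}(e')=\Lambda_{e'}(Q'm_j)=0 .$$

Similarly, for $j<L-a$,
$$S_j(e')=\sum_{i\le a}Q_iS_{i+j}(e)+\eta_j,\qquad\eta_j=\Lambda_e\Big(Qm_j-\sum_{i\le a}Q_im_{i+j}\Big).$$
Each $\eta_j$ is known from the syndrome. Solve the equations $\sum_{i\le a}Q_i\tilde S_{i+j}=-\eta_j$ recursively, with zero initial values. Then $Q^*$ maps $S(e)-\tilde S$ to $S(e')$ on the indices $j<L-a$. So $Q'^*Q^*$ annihilates $S(e)-\tilde S$ wherever that recurrence is defined. Its degree is at most $2\ell$, and the recurrence supplies the extension. ∎

### A.3 The Code

*Proof of Proposition 1.* A word is a tuple of tables $e=(e^J)_J$, written in bits. Its length is
$$N=\Theta(n^2\cdot q^M\cdot n\log q)=\Theta(n^{M^2+M+3}\log n).$$
Write $S(e)=(S(e^J))_J$. Let $He$ list the syndromes of all the tables, together with the first $\lfloor L/2\rfloor$ terms of each residual of $S(e)$. These terms involve only indices below $L$. Let $\lambda(e)$ be the image of $S_0(e^\emptyset)$ under a fixed $\mathbb F_2$-linear functional that sends $1$ to $1$.

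Suppose $b$ solves the system. Let $w^J$ be $b_J$ times the table that Lemma 6 provides for $\sigma=\sum_i\beta_ib_i$. Then $Hw=0$ and $\lambda(w)=1$, and
$$|w|\le n^3q\log_2q=O(n^{M+4}\log n).$$

Suppose instead that the system is unsolvable. Put $\ell=\lfloor L/(8n^2)\rfloor=\Theta(n^{M^2-2})$, and let $|e|\le\ell$. From $He$, Lemma 6 computes a tuple $\tilde S$ such that each component of $S(e)-\tilde S$ extends to a sequence of order at most $2\ell$.

By linearity, we know the first $\lfloor L/2\rfloor\ge4n^2\ell$ terms of the residuals of this extension. Lemma 5 recovers the extension, and hence $S(e)$ and $\lambda(e)$. Let $\mathrm{Dec}$ be the circuit obtained by running this algorithm with a polynomial time limit.

Finally, choose $M$ so that $(M+5)/(M^2+M+3)<\delta'$. Then $|w|\le N^{\delta'}$ and $\ell\ge N^{1-\delta'}$ for all sufficiently large $n$. ∎
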